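# Weight Recovery in Covariate-dependent Stacking

Claude

*Autonomous unpublished manuscript*

**Abstract**

Covariate-dependent stacking (CDST) combines base predictors with weights that vary over the covariate space, and maps of the fitted weights are read as evidence of where each model is useful. This study asks when such a map can be estimated, and how accurately. When the base predictors are functions of the same $d$ variables as the weights, the rank condition of varying-coefficient theory fails everywhere. We show that the answer is then governed by the roughness of the base predictors. For weights of Sobolev smoothness $\beta>d/2$, the minimax integrated squared error of the $j$th weight has exact order $n^{-2\beta(\beta-\nu)/\{2\beta^2+d(\beta-\nu)\}}$ if $\nu<\beta$, $1/\log n$ if $\nu=\beta$, and $1$ if $\nu>\beta$. Here $\nu$ is the smoothness of the $j$th base predictor or of the second smoothest one, whichever is smaller. Restricting the weights to the simplex replaces "second" by "third". Ridge-penalized CDST attains these rates with a penalty computed without the responses. For unconstrained weights and $\nu<\beta$, tuning for prediction or by marginal likelihood is slower by a power of $n$.

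**Key words**: Identifiability; Minimax rate; Oracle inequality; Spatially varying coefficients; Stacking

## 1 Introduction

Stacking (Wolpert, 1992; Breiman, 1996) was designed for prediction, but its weights are also used for explanation. This use is especially tempting when the weights depend on covariates (Sill et al., 2009; Capezza et al., 2021; Yao et al., 2022). Wakayama and Sugasawa (2024) proposed covariate-dependent stacking (CDST), in which the weights are unconstrained basis expansions with a ridge penalty tuned through a Gaussian working model. They plot the fitted weights and infer from the plots which model accounts for which region. At each location, however, the data supply one regression value for $J$ unknown weights. It is therefore natural to ask whether the weights can be recovered at all, and what removing the constraints costs.

One stream of related research gives guarantees for the stacked prediction. It includes the oracle inequalities of van der Laan et al. (2007), Hasson et al. (2023) and Wakayama and Sugasawa (2024), and the asymptotic optimality of input-dependent weights proved by Gao et al. (2026). A prediction bound does not settle our question, because very different weights can give almost the same prediction.

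A second stream concerns varying-coefficient models (Hastie and Tibshirani, 1993; Fan and Zhang, 1999), of which CDST is formally an instance. The standard theory requires the regressors to have a nonsingular second-moment matrix given the index variable. Lee et al. (2012) let a variable act as both regressor and index, but in different terms. If the base predictors are functions of the index, that matrix has rank at most one everywhere. This is an extreme form of the local collinearity reported by Wheeler and Tiefelsdorf (2005).

The closest work is on spatial confounding, where fine-scale variation of a covariate is known to identify its slope (Paciorek, 2010). Bolin and Wallin (2024) relate consistency to the covariate lying outside the Cameron–Martin space of the spatial error. Datta and Stein (2025) characterize consistent estimability for Gaussian fields apart from a boundary case. Huang (2026) gives a minimax rate for a scalar effect estimated from finitely many spectral modes. These results concern constant slopes. Time-varying slopes are recovered from quadratic covariation in high-frequency econometrics (Aït-Sahalia et al., 2020), where the regressors are semimartingales. We know of no minimax theory for several unknown coefficient functions whose regressors are continuous fields of general roughness.

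We provide such a theory. Theorem 1 gives the minimax rate of every weight, with and without the simplex constraint. It has no logarithmic gap and includes the boundary case. Theorem 2 is an oracle inequality for the weights, which shows that CDST attains these rates. Theorem 3 shows that the usual ways of tuning CDST do not.

Two ideas are borrowed. Our stability inequality freezes the weights on small cubes, as in the deterministic Norris lemma of Hairer and Pillai (2013) for rough paths. We need a multivariate $L^2$ version that allows unequal and higher-order roughness. The need to undersmooth when estimating a coefficient goes back to Rice (1986).

Section 2 describes the estimator and its tuning, Section 3 states the results, and Section 4 illustrates them. Section 5 concludes. The proofs are in the appendices.

## 2 Methodology

### 2.1 Review: Covariate-dependent Stacking

Let $f=(f_1,\dots,f_J)$, $J\ge2$, be base predictors on $\Omega=[0,1]^d$. As in the theoretical part of Wakayama and Sugasawa (2024), they are treated as given, for example because they were trained on separate data. For a vector $E(x)$ of $M$ basis functions, put $w_{\Theta,k}(x)=\mu_k+E(x)^\top\gamma_k$, where $\Theta=(\mu,\gamma)\in\mathbb R^p$ and $p=J(M+1)$. CDST computes

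$$
\hat\Theta\in\operatorname*{argmin}_\Theta\ \frac1n\sum_{i=1}^n\{Y_i-w_\Theta(X_i)\cdot f(X_i)\}^2+\sum_{k=1}^J\lambda_k|\gamma_k|^2, \tag{1}
$$

and returns $\hat w=w_{\hat\Theta}$ and $\hat g=\hat w\cdot f$. We call this the *unconstrained case*.

In the *simplex case*, the true weights are known to be nonnegative and to sum to one. We then impose $\sum_k\mu_k=1$ and $\sum_k\gamma_k=0$ in (1). In either case, $\mathbb V$ denotes the linear space of differences of feasible parameters.

### 2.2 Tuning for the Weights

Suppose that the $j$th weight is of interest and that the weights have smoothness $\beta$. Write $\|\cdot\|$ for the norm of $L^2(\Omega)$ and $\|\cdot\|_n$ for the empirical $L^2$ norm. Define

$$
\Theta^\top\hat A_\lambda\Theta=\|w_\Theta\cdot f\|_n^2+\lambda|\gamma|^2,\qquad
\hat a_\lambda=\inf_{\Theta\in\mathbb V,\ w_{\Theta,j}\neq0}\frac{\Theta^\top\hat A_\lambda\Theta}{\|w_{\Theta,j}\|^2}.
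$$

The generalized eigenvalue $\hat a_\lambda$ measures how strongly criterion (1) reacts to a change in the $j$th weight. We set every $\lambda_k$ equal to

$$
\hat\lambda\in\operatorname*{argmin}_{1/n\le\lambda\le1/2}\ \frac1{\hat a_\lambda}\Big\{\lambda+\frac1n\Big(\frac{\hat a_\lambda}{\lambda}\Big)^{d/(2\beta)}\Big\}. \tag{2}
$$

This rule needs neither the responses nor the roughness indices introduced below.

## 3 Theoretical Results

### 3.1 Motivation

Adding $\psi(x)(f_2(x),-f_1(x))$ to $(w_1,w_2)$ leaves the prediction unchanged, whatever the function $\psi$. If $f_1$ and $f_2$ are smooth, the new weights are as smooth as the old ones, and the data cannot tell them apart.

If $f_1$ and $f_2$ have only smoothness $\nu<\beta$, they must first be smoothed at some scale $\ell$. Let $\psi$ be a bump of width $h$ and height $\delta$. The perturbation is admissible when $\delta\lesssim\min(h^\beta,\ell^{\beta-\nu})$. It changes the prediction by about $\delta\ell^\nu$, so it is undetectable when $nh^d\delta^2\ell^{2\nu}\lesssim1$. Thus the weights are resolved at one scale, $h$, while the information about them lies at a finer scale, $\ell$. We show that this calculation gives the exact rate.

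### 3.2 Setting

The pairs $(X_i,Y_i)$ are independent copies of

$$
Y=g_0(X)+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2)\text{ independent of }X,
$$

where $X$ has a density on $\Omega$ that is bounded above and away from zero. The $f_k$ are bounded and linearly independent in $L^2(\Omega)$.

Fix $\beta>d/2$ and $R\ge1$, and let $\|\cdot\|_\beta$ be the norm of the Sobolev space $H^\beta(\Omega)$. In the unconstrained case, $\mathcal W=\{w\in(H^\beta)^J:\|w\|_\beta\le R\}$. In the simplex case, $\mathcal W$ consists of the simplex-valued members of this ball. Constants, including those in $\lesssim$ and $\asymp$, never depend on $n$, $M$ or the penalties.

**Assumption B (basis).** We have $\|E^\top\gamma\|_\beta\lesssim|\gamma|$ for $\gamma\in\mathbb R^M$. There is a linear map $\Gamma:H^\beta\to\mathbb R^M$ such that $|\Gamma u|\lesssim\|u\|_\beta$ and $\|u-E^\top\Gamma u\|\lesssim M^{-\beta/d}\|u\|_\beta$.

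Tensor-product splines of degree at least $\beta$ on a uniform grid satisfy this after orthonormalization in $H^\beta$. The ridge penalty is then a Sobolev penalty.

Fix an integer $m\ge2\beta$. For dyadic $\ell$, let $\Pi_\ell$ and $\Pi_\ell'$ be the $L^2$ projections onto piecewise polynomials on the dyadic cubes of side $\ell$, of total degree at most $m$ and $2m$, respectively.

**Assumption R (roughness).** There are indices $\nu_1\ge\dots\ge\nu_J$ in $(0,\beta]\cup\{\infty\}$ such that, with $\mathcal R=\{k:\nu_k\le\beta\}$, the following hold.

(R1) If $k\notin\mathcal R$, then $f_k\in C^s(\Omega)$ for some $s>\beta$. If $k\in\mathcal R$, then $f_k$ has a bounded extension in $L^2(\mathbb R^d)$ whose Fourier transform satisfies $\int_{|\xi|>T}|\mathcal Ff_k|^2\lesssim T^{-2\nu_k}$ for $T\ge1$.

(R2) For each small dyadic $\ell$ there is a dyadic $b\ge\ell$, with $b=\ell^{1-o(1)}$, such that for all dyadic cubes $B$ of side $b$, all $u\in\mathbb R^{\mathcal R}$ and both $\Pi\in\{\Pi_\ell,\Pi_\ell'\}$,

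$$
\frac1{|B|}\int_B\Big\{(I-\Pi)\sum_{k\in\mathcal R}u_kf_k\Big\}^2\asymp\sum_{k\in\mathcal R}u_k^2\ell^{2\nu_k}.
$$

Condition (R2) says that the roughness is present throughout the domain and that the rough parts of different models do not cancel. It holds for the standard fields of spatial statistics, including independent Matérn fields.

**Proposition 1.** Let $f$ be the sum of a $C^\infty$ function and a centered stationary Gaussian field with values in $\mathbb R^J$. Suppose that the spectral density matrix of the field lies between two positive multiples of $\operatorname{diag}\{(1+|\xi|)^{-2\nu_k-d}\}$, where $\nu_1\ge\dots\ge\nu_J>0$. Then, almost surely, the $f_k$ are bounded and linearly independent, and Assumption R holds with every $\nu_k>\beta$ replaced by $\infty$.

### 3.3 Minimax Rates

Fix $j$ and put $\nu_{J+1}=0$. The *effective index* of the $j$th weight is

$$
\nu=\min(\nu_j,\nu_2)\ \text{ in the unconstrained case},\qquad
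\nu=\min(\nu_j,\nu_3)\ \text{ in the simplex case}.
$$

When $\nu<\nu_j$, the weight is recovered by elimination, which requires a division.

**Assumption D (divisor).** If $\nu<\nu_j$, then $\inf|f_1|>0$ in the unconstrained case and $\inf|f_1-f_2|>0$ in the simplex case.

**Theorem 1.** Under Assumptions R and D, with $g_0=w\cdot f$ and the infimum taken over all estimators,

$$
\inf_{\tilde w_j}\sup_{w\in\mathcal W}\mathbb E\|\tilde w_j-w_j\|^2\asymp r_n:=
\begin{cases}
n^{-\frac{2\beta(\beta-\nu)}{2\beta^2+d(\beta-\nu)}}, & \nu<\beta,\\[2pt]
1/\log n, & \nu=\beta,\\[2pt]
1, & \nu=\infty.
\end{cases}
$$

The lower bound uses neither (R2) nor Assumption D.

Rougher base predictors thus have weights that are easier to estimate. The usual nonparametric rate $n^{-2\beta/(2\beta+d)}$ corresponds to $\nu=0$, which occurs only for two models with simplex weights. All the weights are consistently estimable exactly when at most one base predictor is smooth in the unconstrained case, and at most two in the simplex case. The constraint does not change the rate of $w_3,\dots,w_J$.

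### 3.4 Oracle Inequality

For $0<\lambda\le1/2$, let $a_\lambda(\nu)$ equal $\lambda^{\nu/\beta}$ if $\nu<\beta$, $\lambda\log(1/\lambda)$ if $\nu=\beta$, and $\lambda$ if $\nu=\infty$.

**Theorem 2.** Let Assumptions B, R and D hold.

(a) Let all penalties equal $\lambda\in[M^{-2\beta/d},1/2]$, and put $a=a_\lambda(\nu)$. There is an event $\mathcal A_\lambda$, determined by the design and of probability at least $1-pe^{-cn\lambda}$, with the following property. For every $g_0\in L^2$ and every $w\in(H^\beta)^J$ (summing to one in the simplex case),

$$
\mathbb E\big[\|\hat w_j-w_j\|^2\,1_{\mathcal A_\lambda}\big]\lesssim\frac1a\Big\{\|g_0-w\cdot f\|^2+\lambda\|w\|_\beta^2+\frac{\sigma^2}n\Big(\frac a\lambda\Big)^{d/(2\beta)}\Big\}.
$$

(b) Let $n^{d/(2\beta)}\le M\le n$, use the penalty (2), and project $\hat w_j$ onto the $L^2$ ball of radius $R$. With $g_0=w\cdot f$, the maximal risk of this estimator over $\mathcal W$ is $O(r_n)$.

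**Remark 1 (Misspecification and finite resolution).** Part (a) does not require $g_0$ to be an exact combination of the base predictors. For $\nu<\beta$, its proof uses (R2) only at the single scale $\ell\asymp\lambda^{1/(2\beta)}$. Roughness at finer scales is not needed.

### 3.5 Tuning for Prediction

Put $\lambda_0=n^{-2\beta/(2\beta+d)}$, which is the usual order of both the penalty and the prediction risk. Let $F$ be the matrix with rows $f(X_i)^\top$, and let $W_k$ have rows $f_k(X_i)E(X_i)^\top$. With $\tau_k=1/\lambda_k\in[0,\infty)$, the working model of Wakayama and Sugasawa (2024) for the response vector $y$ is

$$
y\sim N\{F\mu,\ \varsigma^2(I+\Sigma_\tau)\},\qquad \Sigma_\tau=\frac1n\sum_k\tau_kW_kW_k^\top. \tag{3}
$$

The value $\tau=0$ gives ordinary stacking with constant weights.

**Theorem 3.** Consider the unconstrained case under Assumptions B, R and D, with $g_0=w\cdot f$ and $\nu<\beta$. Let $M/n^{d/(2\beta+d)}\to\infty$ and $M/n\to0$. Suppose that either

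(a) the penalties are nonrandom and $\sup_{w\in\mathcal W}\mathbb E\|\hat g-g_0\|_n^2=O(\lambda_0)$; or

(b) the penalties depend on the data, and their likelihood in (3), maximized over $(\mu,\varsigma)$, is at least that of $\tau=0$.

Then, for all large $n$,

$$
\sup_{w\in\mathcal W}\mathbb E\|\hat w_j-w_j\|^2\gtrsim n^{-\frac{2(\beta-\nu)}{2\beta+d}}.
$$

Since $\nu>0$, this exceeds $r_n$ by a power of $n$. Both parts allow a separate penalty for each model, and (b) includes the maximum marginal likelihood estimator. By Theorem 2(a), the common penalty $\lambda_0$ has an error of this order on $\mathcal A_{\lambda_0}$.

## 4 Illustrations

We evaluate the rates for $d=\beta=2$. The first two cases use the kinds of base predictors in Section 4.1 of Wakayama and Sugasawa (2024), without the three covariates that do not enter the mean.

### Case 1: Linear Models in the Weighting Variables

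Both base predictors are affine in the two variables on which the weights depend. Then $\nu_1=\nu_2=\infty$, and neither unconstrained weight is identified. The basis and the penalty select one weight map among many that give identical predictions.

### Case 2: Linear Models in Spatial Fields

The weights depend on location. The base predictors are affine, with linearly independent slopes, in two independent Gaussian fields with exponential covariance. Proposition 1 gives $\nu_1=\nu_2=1/2$. Both weights are identified, with minimax rate $n^{-6/11}$, compared with $n^{-2/3}$ for prediction. Marginal likelihood tuning does no better than $n^{-1/2}$.

### Case 3: Models of Unequal Roughness

Let $(\nu_1,\nu_2,\nu_3)=(\infty,3/2,1/2)$, and let Assumption D hold. The unconstrained rates are $n^{-2/9}$ for $w_1$ and $w_2$, and $n^{-6/11}$ for $w_3$. In the simplex case all three are $n^{-6/11}$. Here the freedom of unconstrained weights has a large cost in interpretability.

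## 5 Concluding Remarks

When base predictors and weights are functions of the same variables, a weight map is identified by fine-scale features of the base predictors that smooth weights cannot imitate. This yields exact minimax rates, which apply equally to spatially varying coefficient models with continuous covariates. It also suggests fitting CDST twice, once for prediction and once with the penalty (2) for interpretation.

Our analysis treats the base predictors as fixed and $\beta$ as known. The lower bound of Theorem 1 holds for every estimator, but Theorems 2 and 3 require Assumption B and do not cover fixed-width Gaussian kernels with an unweighted ridge penalty. Adaptation to $\beta$ and confidence bands for the weights remain open.

## Appendix A: Auxiliary Results

**Lemma 1 (Stability).** Let Assumptions R and D hold. For $0<\lambda\le1/2$ and $v\in(H^\beta)^J$, with $\sum_kv_k=0$ in the simplex case,

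$$
a_\lambda(\nu)\|v_j\|^2\lesssim\|v\cdot f\|^2+\lambda\|v\|_\beta^2 .
$$

*Proof.* We first prove the inequality with $\nu_j$ in place of $\nu$, for every $j$. Only $j\in\mathcal R$ and small $\lambda$ need an argument. We use two standard approximation bounds for $u\in H^\beta$, in which $Q$ ranges over the dyadic cubes of side $\ell$:

$$
\sum_Q|Q|\sup_Q|u-\Pi_\ell u|^2\lesssim\ell^{2\beta}\|u\|_\beta^2,\qquad
\sum_{\ell\text{ dyadic}}\ell^{-2\beta}\|u-\Pi_\ell u\|^2\lesssim\|u\|_\beta^2. \tag{4}
$$

The first is the Bramble–Hilbert lemma (Dupont and Scott, 1980) combined with Sobolev embedding on each cube. The second holds because $H^\beta$ is a real interpolation space between $L^2$ and $H^{m+1}$.

*Step 1: freezing the weights.* Let $\bar u$ be the piecewise average of $u$ on the cubes $B$ of side $b$ in (R2), and put $\operatorname{osc}(u)^2=\sum_B|B|\sup_B|u-\bar u|^2$. Let $L$ be a power of two with $Lb\le1$. On a dyadic cube $B'$ of side $Lb$, equivalence of norms on polynomials gives $\sup_{B'}|\nabla\Pi_{Lb}u|^2\lesssim(Lb)^{-2-d}\int_{B'}u^2$. Splitting $u$ into $\Pi_{Lb}u$ and a remainder, and using (4), we obtain

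$$
\operatorname{osc}(u)^2\lesssim L^{-2}\|u\|^2+(Lb)^{2\beta}\|u\|_\beta^2. \tag{5}
$$

*Step 2: one scale.* Put $P=\Pi_\ell v$ and $\rho=f-\Pi_\ell f$. Then

$$
v\cdot f=P\cdot\Pi_\ell f+(v-P)\cdot f+\sum_{k\notin\mathcal R}P_k\rho_k+\sum_{k\in\mathcal R}(P_k-\bar v_k)\rho_k+\sum_{k\in\mathcal R}\bar v_k\rho_k .
$$

Apply the contraction $I-\Pi'_\ell$, and consider the five terms on the right.

- The first vanishes, since it is piecewise polynomial of degree at most $2m$.
- The second has norm $\lesssim\|v-P\|$.
- The third has norm $\lesssim\ell^s\|v\|$ for some $s>\beta$, by (R1).
- In the fourth, $P_k-\bar v_k=\Pi_\ell(v_k-\bar v_k)$, and $\Pi_\ell$ is bounded on $L^\infty(B)$. By (R2), the squared norm is $\lesssim O:=\sum_{\mathcal R}\ell^{2\nu_k}\operatorname{osc}(v_k)^2$.
- The fifth becomes $(I-\Pi_\ell')\sum_{\mathcal R}\bar v_kf_k$. By (R2), its squared norm is $\gtrsim\sum_{\mathcal R}\ell^{2\nu_k}\|\bar v_k\|^2$.

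Since $\|v_k-\bar v_k\|\le\operatorname{osc}(v_k)$, it follows that

$$
\sum_{\mathcal R}\ell^{2\nu_k}\|v_k\|^2\lesssim\|v\cdot f\|^2+\|v-P\|^2+\ell^{2s}\|v\|^2+O .
$$

Insert (5), and fix $L$ so large that the $L^{-2}$ term is absorbed on the left. For small $\ell$ we have $\ell^{2\nu_k}b^{2\beta}\le\ell^{2\beta+\nu_J}$. Hence, for some $\kappa>0$ and all dyadic $\ell\le\ell_0$,

$$
\ell^{2\nu_j}\|v_j\|^2\lesssim\|v\cdot f\|^2+\|v-\Pi_\ell v\|^2+\ell^{2\beta+\kappa}\|v\|_\beta^2. \tag{6}
$$

*Step 3: choice of scales.* If $\nu_j<\beta$, take $\ell^{2\beta}\asymp\lambda$ and use (4). If $\nu_j=\beta$, divide (6) by $\ell^{2\beta}$ and sum over dyadic $\ell\in[\lambda^{1/(2\beta)},\ell_0]$. The second bound in (4) gives

$$
\log(1/\lambda)\|v_j\|^2\lesssim\lambda^{-1}\|v\cdot f\|^2+\|v\|_\beta^2 .
$$

*Step 4: elimination.* Suppose that $\nu<\nu_j$. In the unconstrained case $j=1$, and $v_1f_1=v\cdot f-\sum_{k\ge2}v_kf_k$. In the simplex case $j\le2$, and

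$$
v_1(f_1-f_2)=v\cdot f-\sum_{k\ge3}v_k(f_k-f_2),
$$

with the symmetric identity for $v_2$. Every index $k$ in these sums has $\nu_k\le\nu$, so $a_\lambda(\nu_k)\gtrsim a_\lambda(\nu)$. Assumption D and the bounds already proved finish the argument. ∎

**Lemma 2 (Design).** Let Assumption B hold, let $0<\lambda\le1$, and put $A_\lambda=\mathbb E\hat A_\lambda$. Then

$$
\Theta^\top A_\lambda\Theta\gtrsim\|w_\Theta\cdot f\|^2+\lambda|\Theta|^2\gtrsim\|w_\Theta\cdot f\|^2+\lambda\|w_\Theta\|_\beta^2 .
$$

The event $\mathcal A_\lambda=\{\hat A_\lambda\succeq A_\lambda/2\}$ has probability at least $1-pe^{-cn\lambda}$.

*Proof.* Linear independence gives $|\mu|\lesssim\|\mu\cdot f\|\lesssim\|w_\Theta\cdot f\|+|\gamma|$. Together with Assumption B, this proves the inequalities.

Sobolev embedding gives $\sup_x|E(x)|\lesssim1$. Thus $A_\lambda^{-1/2}\hat A_\lambda A_\lambda^{-1/2}$ has mean $I$ and is a sum of $n$ independent positive semidefinite matrices of norm $\lesssim1/(n\lambda)$. The matrix Chernoff inequality (Tropp, 2012) gives the probability bound. ∎

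**Lemma 3 (Near cancellation).** Let (R1) hold and $\nu\le\beta$. For small $\ell>0$ there is $z=z^\ell\in(H^\beta)^J$, with $\sum_kz_k=0$ in the simplex case, such that

$$
\|z\|_\infty\lesssim1,\qquad\|z\cdot f\|\lesssim\ell^\nu,\qquad
\|z\|_\beta^2\lesssim\begin{cases}\ell^{2\nu-2\beta},&\nu<\beta,\\ \log(1/\ell),&\nu=\beta.\end{cases}
$$

Moreover, $z_j$ has a nonzero limit in $L^2(\Omega)$ as $\ell\to0$.

*Proof.* If $\nu=0$, we are in the simplex case with $J=2$, and $z=(1,-1)$ suffices.

Otherwise, take a smooth even function $0\le\chi\le1$ that equals one for $|\xi|\le1$ and zero for $|\xi|\ge2$. For $\nu_k\ge\nu$, define $f_k^\ell$ by $\mathcal Ff_k^\ell(\xi)=\chi(\ell\xi)\mathcal Ff_k(\xi)$, using a compactly supported $C^s$ extension when $\nu_k=\infty$. Young's inequality and (R1) give, on $\mathbb R^d$,

$$
\|f_k^\ell\|_\infty\lesssim1,\qquad\|f_k-f_k^\ell\|\lesssim\ell^\nu,\qquad
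\|f_k^\ell\|_\beta^2\lesssim\sum_{1\le2^i\le2/\ell}2^{2i(\beta-\nu)} .
$$

Let $k$, and in the simplex case also $l$, be the smallest indices other than $j$. Then $\nu_j$, $\nu_k$ and $\nu_l$ are at least $\nu$. With $e_k$ the coordinate vectors, take in the two cases respectively

$$
z=f_k^\ell e_j-f_j^\ell e_k,\qquad
z=(f_k^\ell-f_l^\ell)e_j+(f_l^\ell-f_j^\ell)e_k+(f_j^\ell-f_k^\ell)e_l .
$$

In both cases $z\cdot f^\ell=0$, so $z\cdot f=z\cdot(f-f^\ell)$ and the three bounds follow. The limit of $z_j$ is $f_k$ or $f_k-f_l$, which is nonzero by linear independence. ∎

We also need two facts about bumps. Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$. For integer $1/h$, let $\psi_Q$ be its rescaled copy, of the same height, on each grid cube $Q$ of side $h$. Direct calculation for integer orders and interpolation give

$$
\Big\|\sum_Qc_Q\psi_Q\Big\|_\beta^2\lesssim h^{d-2\beta}\sum_Qc_Q^2. \tag{7}
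$$

Next, let $\zeta_h$ be uniformly bounded and converge in $L^2$ to $\zeta\ne0$ as $h\to0$. By periodic averaging, $\sum_Q\|\psi_Q\zeta_h\|^2\to\|\psi\|^2\|\zeta\|^2$. Each summand is $O(h^d)$, so for small $h$,

$$
\|\psi_Q\zeta_h\|^2\gtrsim h^d\quad\text{for at least }ch^{-d}\text{ cubes }Q. \tag{8}
$$

## Appendix B: Proofs

When $\nu<\beta$, write $\alpha=1-\nu/\beta$, so that $r_n=n^{-2\alpha\beta/(2\beta+\alpha d)}$.

**Proof of Theorem 1.** The upper bound follows from Theorem 2(b), proved below. For the lower bound, let $w^0=0$ in the unconstrained case and $w^0=(1/J,\dots,1/J)$ in the simplex case. Let $c_0>0$ be a small constant.

If $\nu=\infty$, form $z$ as in Lemma 3 with $f$ in place of $f^\ell$. The weights $w^0\pm c_0z$ belong to $\mathcal W$, give the same distribution, and have different $j$th components.

If $\nu=\beta$, take $\ell=n^{-1/(2\beta)}$. The weights $w^0\pm c_0z^\ell/\sqrt{\log n}$ belong to $\mathcal W$. The Kullback–Leibler divergence between the two sample distributions is $O(1/\log n)$, and the squared distance between the $j$th components is $\gtrsim1/\log n$. The two-point bound (Tsybakov, 2009, Theorem 2.2) gives the claim.

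If $\nu<\beta$, take $\ell=n^{-1/(2\beta+\alpha d)}$, $1/h=\lceil\ell^{-\alpha}\rceil$ and $z=z^\ell$. We have $\sum_Q\|\psi_Q\,z\cdot f\|^2\lesssim\ell^{2\nu}$. By (8) and Markov's inequality, there is a family $\mathcal Q$ of $\gtrsim h^{-d}$ cubes on which

$$
\|\psi_Qz_j\|^2\gtrsim h^d,\qquad\|\psi_Q\,z\cdot f\|^2\lesssim h^d\ell^{2\nu}.
$$

For $\omega\in\{-1,1\}^{\mathcal Q}$, put $w^\omega=w^0+c_0h^\beta z\sum_{\mathcal Q}\omega_Q\psi_Q$. We apply the product inequality $\|uv\|_\beta\lesssim\|u\|_\beta\|v\|_\infty+\|u\|_\infty\|v\|_\beta$ on $\mathbb R^d$ (Bahouri et al., 2011, Corollary 2.54). With (7), it gives

$$
\|w^\omega-w^0\|_\beta\lesssim c_0h^\beta(h^{-\beta}+\ell^{-\alpha\beta})\lesssim c_0 .
$$

When $z$ is constant, (7) alone suffices. Hence $w^\omega\in\mathcal W$.

Flipping one sign changes $w^\omega_j$ on a single cube, by a squared distance $\gtrsim h^{2\beta+d}$. The corresponding divergence is $\lesssim nh^{2\beta+d}\ell^{2\nu}\le n\ell^{2\beta+\alpha d}=1$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) bounds the minimax risk below by a multiple of $h^{-d}h^{2\beta+d}\asymp r_n$. ∎

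**Proof of Theorem 2.** Define a feasible $\Theta^\circ$ by $\mu_k^\circ=\int w_k$ and $\gamma_k^\circ=\Gamma(w_k-\mu_k^\circ)$, and put $w^\circ=w_{\Theta^\circ}$. Then $|\gamma^\circ|\lesssim\|w\|_\beta$ and $\|w-w^\circ\|^2\lesssim M^{-2\beta/d}\|w\|_\beta^2$.

Condition on the design. Suppose that $\hat A_\lambda$ is positive definite and that, for some $a>0$,

$$
a\|w_{\Theta,j}\|^2+\lambda\|w_{\Theta,j}\|_\beta^2\lesssim\Theta^\top\hat A_\lambda\Theta\qquad(\Theta\in\mathbb V). \tag{9}
$$

*Bias.* The conditional mean $\bar\Theta$ of $\hat\Theta$ minimizes the nonnegative quadratic $\|g_0-w_\Theta\cdot f\|_n^2+\lambda|\gamma|^2$ over the feasible set. Expanding this quadratic around $\bar\Theta$ gives

$$
(\Theta^\circ-\bar\Theta)^\top\hat A_\lambda(\Theta^\circ-\bar\Theta)\le\|g_0-w^\circ\cdot f\|_n^2+\lambda|\gamma^\circ|^2 .
$$

*Variance.* In $\hat A_\lambda$-orthonormal coordinates of $\mathbb V$, the covariance of $\hat\Theta-\bar\Theta$ is at most $(\sigma^2/n)I$. The integrated variance of $\hat w_j$ is therefore at most $\sigma^2/n$ times the squared Hilbert–Schmidt norm of $\Theta\mapsto w_{\Theta,j}$, as a map from $(\mathbb V,\hat A_\lambda)$ to $L^2$.

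By (9), this map factors boundedly through $H^\beta$ equipped with the squared norm $a\|\cdot\|^2+\lambda\|\cdot\|_\beta^2$. The squared singular values of the usual embedding $H^\beta\to L^2$ are $O(i^{-2\beta/d})$. Thus the squared Hilbert–Schmidt norm is

$$
\lesssim\sum_{i\ge1}\frac1{a+\lambda i^{2\beta/d}}\lesssim\frac1a\Big(\frac a\lambda\Big)^{d/(2\beta)} .
$$

Combining bias and variance,

$$
\mathbb E\big[\|\hat w_j-w_j^\circ\|^2\mid X_1,\dots,X_n\big]\lesssim\frac1a\Big\{\|g_0-w^\circ\cdot f\|_n^2+\lambda\|w\|_\beta^2+\frac{\sigma^2}n\Big(\frac a\lambda\Big)^{d/(2\beta)}\Big\}. \tag{10}
$$

(a) By Lemmas 1 and 2, inequality (9) holds on $\mathcal A_\lambda$ with $a=a_\lambda(\nu)\le1$. Take expectations in (10) and use $\|w-w^\circ\|^2\lesssim\lambda\|w\|_\beta^2$.

(b) Let $U(a,\lambda)=a^{-1}\{\lambda+n^{-1}(a/\lambda)^{d/(2\beta)}\}$, which decreases in $a$. Put $\lambda_*=n^{-2\beta/(2\beta+\alpha d)}$ if $\nu<\beta$, and $\lambda_*=n^{-1/2}$ otherwise. Substitution gives $U(a_{\lambda_*}(\nu),\lambda_*)\lesssim r_n$. On $\mathcal A_{\lambda_*}$ we have $\hat a_{\lambda_*}\gtrsim a_{\lambda_*}(\nu)$, and hence $U(\hat a_{\hat\lambda},\hat\lambda)\lesssim r_n$.

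On the same event $\hat A_1\succeq A_1/2$, so $\hat A_\lambda\succeq\lambda\hat A_1\succeq c\lambda I$ for all $\lambda\le1$. Thus (9) holds for the pair $(\hat a_{\hat\lambda},\hat\lambda)$, which depends only on the design. Since $\hat\lambda\ge1/n$, the right side of (10) is

$$
\lesssim r_n\{1+n\|(w-w^\circ)\cdot f\|_n^2\}.
$$

This has expectation $O(r_n)$, because $\|w-w^\circ\|^2\lesssim1/n$. The projection does not increase the loss, and it bounds the loss by $4R^2$. The complement of $\mathcal A_{\lambda_*}$ therefore contributes at most $4R^2pe^{-cn\lambda_*}=o(r_n)$. ∎

**Proof of Theorem 3.** Rescale so that $\sigma=1$, and write $y=g+\varepsilon$ with $g=(g_0(X_i))_i$. Put $\lambda=L\lambda_0$ and $N=\lambda^{-d/(2\beta)}$, so that $N/(n\lambda)=L^{-1-d/(2\beta)}$. The number $L$ is fixed later. Constants do not depend on it, and $n$ is taken large.

*Step 1: the hat matrix.* Let $G_\tau=\Sigma_\tau(I+\Sigma_\tau)^{-1}$. On $\mathcal A_\lambda$, the matrix $F$ has full column rank, and the hat matrix of (1) is

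$$
S_\tau=G_\tau+(I-G_\tau)F\{F^\top(I-G_\tau)F\}^{-1}F^\top(I-G_\tau).
$$

Thus $0\preceq G_\tau\preceq S_\tau\preceq I$, and $S_\tau-G_\tau$ has rank at most $J$. Put $q_\tau=y^\top S_\tau y$. The minimum of (1) is $(|y|^2-q_\tau)/n$, so $q_\tau$ is nondecreasing in each $\tau_k$. Write $S$ for the hat matrix when all $\tau_k=1/\lambda$. We need three facts.

(i) On $\mathcal A_\lambda$, each $W_kW_k^\top/n$ has $\gtrsim N$ eigenvalues of size at least $\lambda$. Consequently, $\operatorname{tr}G_\tau^2\ge c_1N$ whenever $\max_k\tau_k\ge1/\lambda$.

To prove this, take $1/h=\lfloor(K\lambda)^{-1/(2\beta)}\rfloor$ for a constant $K$. Let $\mathcal U$ be the span of the bumps given by (8) for $\zeta_h=f_k$. By (7), $\|uf_k\|\gtrsim h^\beta\|u\|_\beta$ on $\mathcal U$. Since $M^{-\beta/d}=o(h^\beta)$, Assumption B gives

$$
\|f_kE^\top\Gamma u\|\gtrsim h^\beta\|u\|_\beta\gtrsim h^\beta|\Gamma u|\qquad(u\in\mathcal U).
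$$

For large $K$, the space $\Gamma\mathcal U$ thus has dimension $\gtrsim N$, and $\mathbb E\|f_kE^\top\gamma\|_n^2\ge3\lambda|\gamma|^2$ on it. On $\mathcal A_\lambda$, this implies $\|f_kE^\top\gamma\|_n^2\ge\lambda|\gamma|^2$ on that space, which proves (i).

(ii) $\mathbb E[1_{\mathcal A_\lambda}\operatorname{tr}S]\lesssim N$.

On $\mathcal A_\lambda$ we have $\operatorname{tr}S=\operatorname{tr}(\hat A_\lambda^{-1}\hat A_0)\le2\operatorname{tr}(A_\lambda^{-1}\hat A_0)$, and the last expression has mean $2\operatorname{tr}(A_\lambda^{-1}A_0)$. By Lemma 2 and the singular values of the Sobolev embedding, the $i$th eigenvalue of $A_\lambda^{-1}A_0$ is $\lesssim\min(1,\lambda^{-1}i^{-2\beta/d})$. These bounds sum to $O(N)$.

(iii) On $\mathcal A_\lambda$, if $\max_k\tau_k\le1/\lambda$, then for any response vector $y$,

$$
\|\hat w_j\|^2\lesssim\lambda^{\alpha-1}y^\top Sy/n .
$$

Indeed, the normal equations give $\hat\Theta^\top\hat A_\lambda\hat\Theta\le q_\tau/n\le y^\top Sy/n$, and Lemmas 1 and 2 apply.

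*Step 2: an unfavorable weight.* For small $t>0$, take $\ell^{2\beta}=t$ and $w=c_0\ell^{\beta-\nu}z^\ell$. Lemma 3 gives

$$
w\in\mathcal W,\qquad\|w_j\|^2\gtrsim t^\alpha,\qquad\mathbb E|g|^2\lesssim nt. \tag{11}
$$

*Step 3: part (a).* At $w=0$, the hypothesis says that $\mathbb E\operatorname{tr}S_\tau^2=O(n\lambda_0)$. Since $\operatorname{tr}S_\tau^2\ge\operatorname{tr}G_\tau^2$, fact (i) forces $\max_k\tau_k<1/\lambda$ when $L$ is small enough.

Now use (11) with $t=\eta\lambda$. The conditional mean $\bar w_j$ of $\hat w_j$ is the fit to the response vector $g$. By (iii) and Markov's inequality, with probability at least $1/2$,

$$
\|\bar w_j\|^2\lesssim\lambda^{\alpha-1}t=\eta^{1-\alpha}t^\alpha .
$$

For a small constant $\eta$ this gives $\|\bar w_j\|\le\|w_j\|/2$. By Jensen's inequality, the risk is $\gtrsim t^\alpha$. This is a fixed multiple of $\lambda_0^\alpha$, which is the claimed order.

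*Step 4: part (b).* Use (11) with $t=\eta N/n$ and $\eta\le1$. Put $D_\tau=\log\det(I+\Sigma_\tau)$ and $V_\tau=\operatorname{tr}G_\tau^2$. Let $\mathcal T$ be the grid $\{n^{-1}(1+1/n)^i:0\le i\le2n^2\}^J$. For a large constant $C$, with probability at least $1/2$, the event $\mathcal A_\lambda$ occurs together with

$$
|g|^2\le C\eta N,\qquad y^\top Sy\le CN,\qquad\sup_\tau q_\tau\le Cp,\qquad|y|^2\ge n-C\sqrt n, \tag{12}
$$

$$
q_\tau\le\operatorname{tr}G_\tau+\Xi_\tau\quad(\tau\in\mathcal T),\qquad\text{where }\ \Xi_\tau=V_\tau/8+2|g|^2+C\log n. \tag{13}
$$

The first three bounds in (12) follow from Markov's inequality. For the second we use (ii). For the third, $q_\tau$ is at most the squared norm of the projection of $y$ onto the $p$ columns of $(F,W_1,\dots,W_J)$, and $N\le p$. The fourth holds because $|y|^2$ stochastically dominates a $\chi_n^2$ variable.

For (13), condition on the design. The bound of Laurent and Massart (2000, Lemma 1) and the Gaussian tail bound show that each of

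$$
\varepsilon^\top S_\tau\varepsilon\le\operatorname{tr}S_\tau+2\sqrt{x\operatorname{tr}S_\tau^2}+2x,\qquad g^\top S_\tau\varepsilon\le|g|\sqrt{2x}
$$

fails with probability at most $e^{-x}$. Take $x=(2J+1)\log n$ and a union bound over $\mathcal T$. Then use $\operatorname{tr}S_\tau\le\operatorname{tr}G_\tau+J$ and $\operatorname{tr}S_\tau^2\le2V_\tau+2J$.

We work on this event, and let $\hat\tau$ be the selected value. Up to a constant, minus twice the profile log-likelihood of (3) is $n\log(|y|^2-q_\tau)+D_\tau$. At $\tau=0$ it is at most $n\log|y|^2$. By (12) and $p=o(n)$,

$$
D_{\hat\tau}\le-n\log\big(1-q_{\hat\tau}/|y|^2\big)\le q_{\hat\tau}+C'(1+q_{\hat\tau}^2/n). \tag{14}
$$

In particular $D_{\hat\tau}=o(n)$. Since $D_{\hat\tau}\ge\log(1+\lambda\hat\tau_k)$ by (i), every $\hat\tau_k$ is at most $e^n$.

Round $\hat\tau$ up to a point $\tau\in\mathcal T$. The matrices $W_kW_k^\top/n$ have bounded norm, so $I+\Sigma_\tau\preceq\{1+O(1/n)\}(I+\Sigma_{\hat\tau})$. Hence $D_\tau\le D_{\hat\tau}+O(1)$. As $q_\tau\ge q_{\hat\tau}$, the outer inequality of (14) holds at $\tau$ with a larger $C'$.

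The inequality $-\log(1-x)\ge x+x^2/2$ gives $D_\tau\ge\operatorname{tr}G_\tau+V_\tau/2$. Since $G_\tau$ has rank at most $p$, we also have $(\operatorname{tr}G_\tau)^2\le pV_\tau$ and $\Xi_\tau\lesssim p$. With (13), these bounds yield

$$
V_\tau/2\le\Xi_\tau+O(p/n)(V_\tau+\Xi_\tau)+O(1).
$$

Therefore $V_\tau\lesssim\eta N+\log n$. Fix $\eta$, independently of $L$, so small that $V_\tau<c_1N$. By (i), $\max_k\hat\tau_k\le\max_k\tau_k<1/\lambda$. Then (iii) and (12) give

$$
\|\hat w_j\|^2\lesssim\lambda^{\alpha-1}N/n=\eta^{-\alpha}L^{-(1-\alpha)\{1+d/(2\beta)\}}\,t^\alpha .
$$

For a large constant $L$, it follows that $\|\hat w_j\|\le\|w_j\|/2$ with probability at least $1/2$. The risk is thus $\gtrsim t^\alpha$, again a fixed multiple of $\lambda_0^\alpha$. ∎

**Proof of Proposition 1.** Let $Z$ be the Gaussian field. By Kolmogorov's criterion, $Z_k$ is locally $C^s$ for every $s<\nu_k$. This gives boundedness, and it gives (R1) for $\nu_k>\beta$. The integrals of the $f_k$ against $J$ linearly independent test functions form a nondegenerate Gaussian matrix. That matrix is almost surely nonsingular, which gives linear independence.

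We use Gaussian concentration in the following form. If $G$ is a centered Gaussian element of a Hilbert space whose covariance operator has norm $\varrho^2$, then

$$
\mathbb P\big\{\big|\,\|G\|-(\mathbb E\|G\|^2)^{1/2}\big|>\varrho(1+x)\big\}\le2e^{-x^2/2}. \tag{15}
$$

When $G$ is a linear image of $Z$, the number $\varrho$ is the norm of that linear map on the Cameron–Martin space of $Z$. This space is $\prod_kH^{\nu_k+d/2}(\mathbb R^d)$, with an equivalent norm.

For (R1), take a smooth compactly supported $\chi$ equal to one on $\Omega$, and put $G=1_{|\xi|>T}\,\mathcal F(\chi Z_k)$. The function $\mathbb E|\mathcal F(\chi Z_k)|^2$ is proportional to the convolution of the spectral density with $|\mathcal F\chi|^2$, so $\mathbb E\|G\|^2\lesssim T^{-2\nu_k}$. Also $\varrho\lesssim T^{-\nu_k-d/2}$. Apply (15) with $x=T^{d/2}$, and then the Borel–Cantelli lemma along dyadic $T$.

For (R2), take a unit vector $u\in\mathbb R^{\mathcal R}$, and let $G$ be the restriction to $B$ of $(I-\Pi)\sum_ku_k\ell^{-\nu_k}Z_k$. Let $\delta(\xi)$ be the squared $L^2(\Omega)$ distance from $e^{\mathrm i\xi\cdot x}$ to the polynomials of the degree used by $\Pi$. It is positive for $\xi\ne0$ and is $\lesssim\min(1,|\xi|^{2m+2})$. By stationarity and a change of variable,

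$$
\mathbb E\|G\|^2\asymp b^d\sum_ku_k^2\int\delta(\xi)(\ell+|\xi|)^{-2\nu_k-d}\,d\xi\asymp b^d .
$$

Since $\nu_k+d/2<m$, the Bramble–Hilbert lemma gives $\varrho\lesssim\ell^{d/2}$.

For $\ell=2^{-i}$, choose $b$ with $i^2\le b/\ell<2i^2$. By (15), for each fixed $\eta>0$, the relative deviation of $\|G\|^2$ from its mean exceeds $\eta$ with probability at most $2e^{-c_\eta i^2}$. This remains summable in $i$ after a union bound over the at most $2^{id}$ cubes, the two projections, and the vectors $e_k$ and $(e_k\pm e_l)/\sqrt2$. For small $\eta$, the Borel–Cantelli lemma and polarization give $\|G\|^2\asymp b^d$ for all unit $u$, all $B$ and all small $\ell$. The smooth mean changes $\|G\|$ by $O(b^{d/2}\ell^{m+1-\beta})$, which is negligible. ∎
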